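# Social learning survives positional uncertainty exactly when almost everyone is observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents with unbounded private signals act in sequence. Each sees one earlier action and may be unsure of her own position. We characterize the observation rules under which complete learning occurs in every equilibrium, whatever agents know about positions. For a deterministic rule and any given signal structure, this happens if and only if the share of agents whom nobody observes tends to zero. For a random rule, it happens for all signal structures if and only if almost every agent has about one observer in expectation. Uniform sampling fails this test, and under it every agent can be wrong with probability arbitrarily close to one half. We also remove the convergence and symmetry hypotheses from the learning theorem of Gibson (2024).

## 1 Introduction

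Banerjee (1992) [2] and Bikhchandani, Hirshleifer and Welch (1992) [5] showed that rational agents who watch one another can settle on the wrong action. Unbounded signals remove this danger, even when each agent sees a single earlier choice. An agent can copy what she sees and depart from it only on strong evidence, so accuracy improves along every chain of observations.

This argument requires the agent to know how reliable the observed choice is. A diner who sees someone enter a restaurant seldom knows whether that choice reflects the experience of ten earlier customers or ten thousand. She may then trust it too much or too little, and do worse than the person she saw. Gibson (2024) [7] and Monzón and Rapp (2014) [10] give conditions under which society learns in spite of this.

This paper finds a necessary and sufficient condition. Call learning *robust* if the expected share of wrong actions tends to zero in every equilibrium and for all information about positions. Our main result, Proposition 5, is that on a deterministic network learning is robust if and only if the share of unobserved agents vanishes. This holds for each signal structure separately. Suppose, for example, that one diner in a hundred is seen by nobody. Then some information about positions sustains an equilibrium in which a fixed fraction of diners choose wrongly, however large the town. These diners are Bayesian and share a correct prior, and nearly all of them know their exact position. Proposition 6 gives the corresponding characterization for random observation.

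### 1.1 Related literature

Our starting point is Gibson [7]. His agents observe their immediate predecessor, put probability $\gamma$ on their true position, and spread the rest evenly. His Proposition 12 gives complete learning for symmetric unbounded signals, provided the equilibrium thresholds converge. Proposition 4 below needs neither symmetry nor convergence, for any fixed $\gamma>0$, and bounds the error at each position.

The closest work is Monzón and Rapp [10]. They allow general information about positions and samples of several actions. They prove that unbounded signals give complete learning, on average over positions, when sampling satisfies a stationarity assumption. The sufficiency half of our characterizations is their averaging argument in quantitative form, which in turn builds on the improvement principle of Banerjee and Fudenberg (2004) [3] and Smith and Sørensen (2013) [12]. Our contribution is necessity. We know of no earlier necessary and sufficient condition for robust learning.

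Smith and Sørensen (2000) [11] identified the role of unbounded signals. Acemoglu et al. (2011) [1] show that, with such signals and known positions, learning occurs exactly when observations are *expanding*. For a single observation this means that the probability of observing any fixed early agent tends to zero. Our results show that robustness requires much more. Zhao (2026) [13] characterizes learning from garbled histories, again with known positions.

Lobel and Sadler (2015) [9] show that well-connected networks can fail to spread information when neighborhoods are correlated. In our model observations are independent, and in the main result the network is fixed and commonly known.

Asking what holds across all information structures follows Bergemann and Morris (2013) [4]. Pooling different situations so that a chosen behavior becomes optimal is the basic device of Kamenica and Gentzkow (2011) [8].

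## 2 Model

There are two equally likely states $\omega\in\{l,h\}$. Action 1 is correct in state $h$ and action 0 in state $l$. An agent earns 1 if she is correct and 0 otherwise.

Actions are taken at positions $0,1,\dots,N$ in turn. The agent at position 0 sees no one and acts optimally on her signal. The other $N$ agents are assigned to positions $1,\dots,N$ uniformly at random.

### 2.1 Private signals

Signals $\theta\in[-1,1]$ are independent given the state and have distribution $F_\omega$. A *signal structure* $F=(F_l,F_h)$ satisfies the first three assumptions of [7].

**Assumption 1.** *The distributions have continuous densities $f_l,f_h$, positive on $(-1,1)$.*

**Assumption 2.** *The likelihood ratio $\lambda(\theta)=f_h(\theta)/f_l(\theta)$ is strictly increasing.*

**Assumption 3.** *$\lambda(\theta)\to0$ as $\theta\to-1$, and $\lambda(\theta)\to\infty$ as $\theta\to1$.*

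We call $F$ *symmetric* if $f_l(\theta)=f_h(-\theta)$. Symmetry is not assumed.

### 2.2 Observable histories

The agent at position $n\ge1$ sees the action taken at one position $J_n<n$. The *observation rule* is the matrix $P(n,j)=\Pr(J_n=j)$. She also receives a message $s$ from a finite set, with probability $\pi(s\mid n,J_n)$. We call $\pi$ the *position information*.

Observed positions and messages are drawn independently across $n$, and independently of the state and signals. Both $P$ and $\pi$ are common knowledge. An agent sees only her message, the observed action and her signal.

Set $P(0,0)=1$ and let $\nu$ be the uniform distribution on $\{1,\dots,N\}$. Then $\nu P^t(i)$ is the probability that $t$ steps back along observations lead from a random position to $i$. The expected number of observers of $j$ is $w_j=\sum_{n\ge1}P(n,j)$.

**Definition 1.** *The imbalance of an observation rule is*
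$$\Delta=\frac1N\sum_{j=1}^N(1-w_j)^+ .$$

This is the total variation distance between $\nu$ and $\nu P$. A deterministic rule is a tree rooted at 0, and its imbalance is the share of *leaves*, the positions that nobody observes. The *line* $J_n=n-1$ has $\Delta=1/N$.

### 2.3 Equilibrium

Agents with the same message use the same strategy. Describe the action $a_n$ by its *error pair*
$$z_n=(\alpha_n,\beta_n)=\big(\Pr(a_n=1\mid l),\ \Pr(a_n=0\mid h)\big).$$
Write $e(\alpha,\beta)=(\alpha+\beta)/2$, so that $e_n=e(z_n)$ is the probability of a mistake at $n$.

Let $q(n,j,s)=P(n,j)\pi(s\mid n,j)/N$ and $q_s=\sum_{n\ge1,\,j}q(n,j,s)$. Messages with $q_s=0$ are discarded. An agent with message $s$ attributes to the observed action the error pair
$$y_s=\kappa\hat z_s+(1-\kappa)\bar z,\qquad\text{where}\quad \hat z_s=\frac1{q_s}\sum_{n,j}q(n,j,s)z_j,\quad \bar z=\sum_sq_s\hat z_s. \tag{1}$$

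Agents are *Bayesian* if $\kappa=1$, and all our negative results concern this case. We allow $\kappa\in[0,1]$ in order to include Gibson's beliefs. For $\gamma\ge1/N$, these arise on the line when the message reveals the position and $\kappa=(N\gamma-1)/(N-1)$.

Given a belief $y=(\alpha,\beta)\in[0,1)^2$, the optimal strategy is the threshold rule
$$\text{overturn an observed 1 iff }\ \lambda<\frac{\alpha}{1-\beta},\qquad \text{overturn an observed 0 iff }\ \frac1\lambda<\frac{\beta}{1-\alpha}. \tag{2}$$
Let $T_yz$ be the error pair that results from applying this rule to an action whose true error pair is $z$. The map $T_y$ is affine. When agents follow (2),
$$z_n=\sum_{j,s}P(n,j)\,\pi(s\mid n,j)\,T_{y_s}z_j. \tag{3}$$

**Definition 2.** *An equilibrium is a strategy for each message that is optimal given the beliefs (1) generated by these strategies.*

**Proposition 1.** *An equilibrium exists. In every equilibrium all $z_n$ and $y_s$ lie in $(0,1)^2$, and agents follow (2) almost surely.*

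Proofs are collected in the appendix.

### 2.4 Social learning

As in [10], we measure learning by the expected share of mistakes, $\bar e=\frac1N\sum_{n=1}^Ne_n$. An agent's ex ante utility is $1-\bar e$. No guarantee for individual positions could hold for all $\pi$, because a position that is confused with position 1 errs with probability bounded away from zero (see the proof of Lemma 4).

**Definition 3.** *Let $W(F,P)$ be the supremum of $\bar e$ over all position information and all equilibria of Bayesian agents. Along a sequence of rules with $N\to\infty$, learning is robust if $W(F,P)\to0$.*

## 3 The linear case

We begin with the densities $f_h(\theta)=(1+\theta)/2$ and $f_l(\theta)=(1-\theta)/2$ used in [7]. Here $z_0=(\frac14,\frac14)$. Suppose an agent believes that the action she sees is wrong with probability $x$. By (2), she overturns a wrong action with probability $2x-x^2$ and a correct one with probability $x^2$.

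### 3.1 Balanced observation

**Proposition 2.** *With linear signals, every equilibrium satisfies $\bar e\le\sqrt\Delta$, for all $\pi$ and $\kappa$. On the line, $\bar e\le1/(2\sqrt N)$, and uninformative messages admit an equilibrium with $\bar e=(1+o(1))/(2\sqrt N)$.*

On the line, then, no information about positions is asymptotically worse than having none. Monzón and Rapp [10] also study the speed of learning in a simple environment, and we include this result only as a benchmark.

### 3.2 Unobserved agents

The following informal account explains the main result.

An agent with belief $(0,\frac12)$ regards action 1 as conclusive and action 0 as doubtful. She never overturns a 1, and she overturns a 0 with probability at least $1/9$ in either state. A run of $m$ such agents ends in action 1 with probability at least $1-(8/9)^m$. The run has started a fad for action 1, with error pair close to $(1,0)$.

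Now take an agent who is equally likely to be watching this fad or an almost infallible predecessor. Her correct belief is close to $(\frac12,0)$, so she doubts action 1. A run of agents with her belief starts a fad for action 0. Each fad thus justifies the belief that creates the other.

On the line such fads cannot be widespread, since the doubters who watch a fad also end it. Leaves, however, can watch a fad without affecting anyone. A few influential agents who cannot tell themselves apart from many such leaves will rationally share the leaves' doubts.

### 3.3 Random observation

Under a random rule, a position with few expected observers may still be influential. As a result, a particular signal structure can tolerate some imbalance.

**Proposition 3.** *Let $N$ be even and let positions 1 and 2 observe position 0. For $i\ge1$, let positions $2i+1$ and $2i+2$ each observe $2i$ with probability $3/5$ and $2i-1$ with probability $2/5$. Then $\Delta\to1/10$, yet linear signals give $W\le\sqrt{5/(4N)}$.*

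This is why the characterization of random rules below must range over signal structures.

## 4 The general case

### 4.1 Balanced observation

An agent who knows that the observed action has error pair $z=(\alpha,\beta)$ improves on imitation by
$$g(z)=\frac12\int\big(\alpha f_l-(1-\beta)f_h\big)^+d\theta+\frac12\int\big(\beta f_h-(1-\alpha)f_l\big)^+d\theta .$$
Let $\psi(x)=\min\{g(z):z\in[0,1]^2,\ e(z)\ge x\}$. This function is nondecreasing, and it is positive for $x>0$ (Lemma 2).

**Proposition 4.** *Fix any signal structure.*

*(i) For all $P$, $\pi$ and $\kappa$, every equilibrium satisfies $\psi(\bar e)\le\Delta$.*

*(ii) Consider the line with Gibson's beliefs, where $\gamma>0$ and $N\ge2/\gamma$. For every equilibrium and every $x\in(0,1]$,*
$$e_n\le x+\frac2{\gamma N}\qquad\text{whenever}\qquad \frac2{\psi(\gamma x/2)}\le n\le N .$$

By part (ii), $e_n\to0$ as $n\to\infty$, uniformly over $N\ge n$ and over equilibria. This is complete learning in the sense of [7].

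### 4.2 Unobserved agents

The main result is that the sufficient condition $\Delta\to0$ is also necessary.

**Proposition 5.** *Fix any signal structure $F$. Along a sequence of deterministic rules, learning is robust if and only if the share of leaves tends to zero.*

*More precisely, for each $\delta\in(0,1]$ there is $c(F,\delta)>0$ with the following property. For every $N$ and every deterministic rule with $\Delta\ge\delta$, the positions can be partitioned so that Bayesian agents who are told their cell have an equilibrium with $\bar e\ge c(F,\delta)$. At most three cells are not singletons, and together they contain at most $\max\{2,\delta N\}$ positions.*

Since $\delta$ can be replaced by any smaller number, an arbitrarily small share of uncertain agents is enough to prevent complete learning.

**Corollary 1.** *Let $J_1,J_2,\dots$ be deterministic, with nondecreasing lag $n-J_n$. For any signal structure, learning is robust if and only if $(n-J_n)/n\to0$.*

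Thus $J_n=n-\lfloor\sqrt n\rfloor$ gives robust learning although its lags diverge. The rule $J_n=\lfloor0.99n\rfloor$ does not, although its observations are expanding.

### 4.3 Random observation

Define the *influence* of position $i$, and the maximal influence, by
$$I_i=\sum_{t\ge0}(3/4)^t\,\nu P^t(i),\qquad I=\max_{0\le i\le N}I_i .$$
Influences sum to 4.

**Proposition 6.** *Along a sequence of rules, learning is robust for every signal structure if and only if $\Delta\to0$.*

*More precisely, for each $\delta\in(0,1]$ and $\varepsilon\in(0,\frac12)$ there are a symmetric signal structure $F$ and constants $\iota,c>0$ such that every rule with $\Delta\ge\delta$ satisfies the following.*

*(i) If $I\le\iota$, some position information with two messages admits an equilibrium of Bayesian agents in which $e_n\ge\frac12-\varepsilon$ for every $n$.*

*(ii) Whatever the value of $I$, we have $W(F,P)\ge c$.*

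Consider a sequence of rules with $I\to0$. The supremum over signal structures of $\limsup W$ can then take only two values. It is 0 if $\Delta\to0$ and $\frac12$ otherwise.

**Corollary 2.** *Let each agent observe a uniformly drawn predecessor. For every $\varepsilon>0$ there is a symmetric signal structure such that, for all large $N$, some position information admits an equilibrium of Bayesian agents with $e_n\ge\frac12-\varepsilon$ for every $n$.*

The signal structure here is unbounded and does not depend on $N$. If agents knew their own and the observed position, learning would be complete [1].

## 5 Concluding remarks

When positions are known, learning needs only that agents eventually stop looking at the earliest movers. To survive positional uncertainty, it also needs attention to be spread evenly. On a deterministic network this means that almost everyone is observed.

Our negative results exhibit one bad equilibrium for suitable position information, which may depend on $N$. They do not say that every equilibrium is bad. In Proposition 6 the messages depend on the observed position as well as the agent's own. We leave open the characterization for random rules when messages depend only on the agent's own position, and the characterization when agents see several actions.

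## References

[1] Acemoglu, D., Dahleh, M. A., Lobel, I., and Ozdaglar, A. (2011). "Bayesian learning in social networks." *Review of Economic Studies*, 78, pp. 1201-1236.

[2] Banerjee, A. V. (1992). "A simple model of herd behavior." *Quarterly Journal of Economics*, 107, pp. 797-817.

[3] Banerjee, A. and Fudenberg, D. (2004). "Word-of-mouth learning." *Games and Economic Behavior*, 46, pp. 1-22.

[4] Bergemann, D. and Morris, S. (2013). "Robust predictions in games with incomplete information." *Econometrica*, 81, pp. 1251-1308.

[5] Bikhchandani, S., Hirshleifer, D., and Welch, I. (1992). "A theory of fads, fashion, custom, and cultural change as informational cascades." *Journal of Political Economy*, 100, pp. 992-1026.

[6] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[7] Gibson, C. (2024). "Social learning with limited histories." Working paper.

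[8] Kamenica, E. and Gentzkow, M. (2011). "Bayesian persuasion." *American Economic Review*, 101, pp. 2590-2615.

[9] Lobel, I. and Sadler, E. (2015). "Information diffusion in networks through social learning." *Theoretical Economics*, 10, pp. 807-851.

[10] Monzón, I. and Rapp, M. (2014). "Observational learning with position uncertainty." *Journal of Economic Theory*, 154, pp. 375-402.

[11] Smith, L. and Sørensen, P. (2000). "Pathological outcomes of observational learning." *Econometrica*, 68, pp. 371-398.

[12] Smith, L. and Sørensen, P. (2013). "Rational social learning by random sampling." Working paper.

[13] Zhao, Z. (2026). "Social learning against garbling." arXiv:2608.16599.

## A1. Appendix

The lemmas cited here are proved in Section A2.

Let $d(\alpha,\beta)=\min\{\alpha,\beta,1-\alpha,1-\beta\}$. On $[0,1]^2$ this function is concave and nonnegative, and $d\le e$.

Let $r(x)$ and $R(x)$ be the smallest and largest of the four numbers $\Pr(\lambda<x\mid\omega)$ and $\Pr(1/\lambda<x\mid\omega)$, for $\omega\in\{l,h\}$. Both functions are nondecreasing. Assumptions 1-3 give $r(x)>0$ for $x>0$, and $R(x)\to0$ as $x\to0$. Since $f_h=\lambda f_l$,
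$$\Pr(\lambda<x\mid h)\le xR(x),\qquad \Pr(1/\lambda<x\mid l)\le xR(x). \tag{4}$$

***Proof of Proposition 1.*** Let $c$ be the least positive value of $q(n,j,s)$. Set $d_0=d(z_0)>0$ and $d_n=\min\{d_{n-1},r(cd_{n-1})\}$.

Suppose $d(z_j)\ge d_j$ for all $j<n$. If message $s$ can be received at $n$, then $y_s$ puts weight at least $c$ on some $z_j$ with $j<n$. Hence $d(y_s)\ge cd_{n-1}$. The optimal rule for $s$ is therefore (2), up to a null set. By Lemma 1, the right side of (3) has $d\ge d_n$. Induction gives the claims about every equilibrium.

The same estimate shows that the right side of (3), with beliefs (1), maps the compact convex set $\prod_{n\ge1}\{z:d(z)\ge d_n\}$ continuously into itself. Brouwer's theorem gives a fixed point. For given beliefs, (3) determines $z_1,\dots,z_N$ recursively, so the fixed point is an equilibrium. $\square$

***Proof of Proposition 2.*** Suppose an agent correctly believes that the action she sees is wrong with probability $x$. She repairs a mistake with probability $x^2(2-x)$ and introduces one with probability $x^2(1-x)$. Her net gain is $x^2$.

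Averaging over the observed action and using Jensen's inequality gives $g(z)\ge e(z)^2$. By Lemma 3,
$$\bar e^{\,2}\le e(\bar z)-\bar e\le\Delta .$$
On the line, the middle term equals $(e_0-e_N)/N\le1/(4N)$.

Now let everyone on the line use the belief $(x,x)$, with $x\in[0,\frac14]$. Then $z_n=(e_n,e_n)$ and $e_n=(1-2x)e_{n-1}+x^2$. This sequence is nonincreasing and starts at $\frac14$. By the intermediate value theorem, some $x>0$ satisfies $x=\frac1N\sum_{n=0}^{N-1}e_n$. This is an equilibrium with a single message.

Summing the recursion gives $Nx^2=\frac14-e_N$. Since $0\le e_N\le x$, we get $x=(1+o(1))/(2\sqrt N)$. Finally, $\bar e=x-x^2$. $\square$

***Proof of Proposition 3.*** Apart from the last pair, odd positions have $w_j=4/5$ and even positions have $w_j=6/5$. So $\Delta\to1/10$.

Let $A_n$ and $B_n$ be the probabilities that position $n$ repairs and introduces a mistake. Then $(Pe)_n-e_n=A_n-B_n$. For a uniformly drawn position, Bayesian beliefs are correct conditional on the message and the observed action. Since $x^2(2-x)\ge2x^2(1-x)$, it follows that $\sum A_n\ge2\sum B_n$. The previous proof also gives $\sum(A_n-B_n)\ge N\bar e^{\,2}$.

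Sum the terms $(Pe)_n-e_n$ with weight 3 for even $n$ and weight 2 for odd $n$. The sum telescopes to $5e_0-3e_N-2e_{N-1}$. Therefore
$$\tfrac54\ \ge\ 2\sum A_n-3\sum B_n\ \ge\ \sum(A_n-B_n)\ \ge\ N\bar e^{\,2}. \qquad\square$$

***Proof of Proposition 4.*** Part (i) is contained in Lemma 3.

For (ii), note that $\kappa\ge\gamma/2$ and that position $i$ has belief $y_i=\kappa z_{i-1}+(1-\kappa)\bar z$. Let $G$ be as in Lemma 2. By that lemma and the bound $g(\bar z)\le1/N$ from Lemma 3,
$$\psi(\kappa e_{i-1})\le g(y_i)=\kappa G(y_i,z_{i-1})+(1-\kappa)G(y_i,\bar z)\le\kappa(e_{i-1}-e_i)+\frac1N .$$
So the error never rises by more than $2/(\gamma N)$ in one step.

Fix $n$ as in the statement. Whenever $e_{i-1}\ge x$, the left side is at least $2/n$, so the error falls by at least $1/n$. If this applies at every $i\le n$, then $e_n\le0$. Otherwise take the last $i<n$ with $e_i<x$. Then $e_n\le e_{i+1}\le x+2/(\gamma N)$. $\square$

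***Proof of Proposition 5.*** Sufficiency follows from Proposition 4(i). Necessity follows by applying the quantitative statement along a subsequence with $\Delta\ge\delta$. We prove that statement.

Put $r_*=r(1/4)$. Choose the following constants in order. They depend only on $F$ and $\delta$.

- $\eta\in(0,\frac18]$ with $R(4\eta)\le r_*/32$.
- An integer $m\ge1$ with $(1-r_*)^m\le\eta/8$.
- An integer $K\ge2$ with $(1+4/\eta)/K\le\delta/4$. Set $M=Km$.
- $\tau\in(0,\eta]$ with $MR(2\tau)\le\eta/4$.
- An integer $D\ge\max\{M,1/\psi(\tau/4)\}$.
- An integer $Q\ge2$ with $2(D+1)/Q\le\tau\delta/8$. Set $\rho=\delta/(4QM)$.

If $\nu P^t(i)\ge\rho$ for some $i$ and some $0\le t\le D$, Lemma 4 proves the claim by pooling at most two positions. Assume from now on that this is not so.

The *depth* of a position is its distance from 0. By the assumption just made, each position has fewer than $\rho N$ descendants at any given distance $t\le D$. Fewer than $\rho N$ of the positions $1,\dots,N$ have depth at most $D$. Taking $t=0$ also gives $1<\rho N$.

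*Step 1: blocks.* Divide the depths $1,2,\dots$ into consecutive layers of $m$ depths each. Some residue class of layers modulo $K$ contains at most $N/K$ positions. Each position at the first depth of a layer in this class defines a *block*, made up of itself and its descendants at distance less than $M$. Those at distance less than $m$ form the *head* of the block, and the rest form its *body*.

Blocks are disjoint and cover all positions of depth greater than $M$. Each block has at most $M\rho N=\delta N/(4Q)$ positions. All heads together have at most $N/K$ positions.

Call a block *rich* if the size of its head is at most $\eta/4$ times the number of leaves in its body. A leaf that is not in the body of a rich block lies outside all blocks, or in a head, or in the body of a block that is not rich. The number of such leaves is at most
$$\rho N+\frac NK+\frac4\eta\cdot\frac NK\le\frac{\delta N}2 .$$
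So the bodies of rich blocks contain at least $\delta N/2$ leaves. Adding blocks one at a time, form $Q$ disjoint groups of rich blocks, each with between $\delta N/(4Q)$ and $\delta N/(2Q)$ body leaves.

*Step 2: the partition.* A position is in the *shadow* of a group if it, or one of its $D$ nearest ancestors, lies in a block of that group. Each position is in at most $D+1$ shadows. Let $\mathcal G_0$ and $\mathcal G_1$ be the two groups with the smallest shadows. Together these shadows contain at most $2(D+1)N/Q\le\tau\delta N/8$ positions.

Let $N_a$ be the number of body leaves of $\mathcal G_a$. Then $N_0+N_1\le\tau\delta N/8$, and neither number exceeds twice the other.

Call a leaf *clean* if it has depth greater than $D$ and lies in neither shadow. The number of clean leaves is at least
$$\delta N-\rho N-\tau\delta N/8\ \ge\ N_0+N_1+\delta N/2 .$$
Using disjoint sets of clean leaves, form three cells.

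- $C_1$ contains the body leaves of $\mathcal G_1$, the heads of $\mathcal G_0$, and $N_1$ clean leaves.
- $C_0$ contains the body leaves of $\mathcal G_0$, the heads of $\mathcal G_1$, and $N_0$ clean leaves.
- $C_*$ contains the remaining body positions of both groups and $\lceil\delta N/2\rceil$ clean leaves.

All other positions are singletons. The three cells contain at most $\tau\delta N/4+\delta N/2+1\le\delta N$ positions.

*Step 3: play under trial beliefs.* Let
$$Y_1=[\tfrac14,\tfrac34]\times[0,\eta],\qquad Y_0=[0,\eta]\times[\tfrac14,\tfrac34],\qquad Y_*=[0,\tau]^2 .$$
Take any $(y_1,y_0,y_*)\in Y_1\times Y_0\times Y_*$. Let the three cells follow (2) with these beliefs. Let each singleton follow (2) with the true error pair of the position she observes. By Lemma 1 and induction on $n$, all $z_n$ lie in $(0,1)^2$ and depend continuously on $(y_1,y_0,y_*)$. We make two claims.

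(a) *Every clean leaf observes a pair in $[0,\tau/2]^2$.*

Its $D$ nearest ancestors have positive depth, are not leaves, and lie outside the chosen blocks. They are therefore singletons, and each satisfies $e_n=e_{J_n}-g(z_{J_n})$. Suppose the leaf's parent had error above $\tau/4$. Then each of these $D$ steps would have lowered the error by at least $\psi(\tau/4)$. This is impossible because $D\psi(\tau/4)\ge1$.

(b) *Every body position of $\mathcal G_1$ observes a pair in $[\frac78,1]\times[0,\frac\eta2]$. Every body position of $\mathcal G_0$ observes a pair in $[0,\frac\eta2]\times[\frac78,1]$.*

The heads of $\mathcal G_1$ use $y_0=(\alpha,\beta)$, for which $\beta/(1-\alpha)\ge\frac14$ and $\alpha/(1-\beta)\le4\eta$. They overturn a 0 with probability at least $r_*$ in either state. They overturn a 1 with probability at most $R(4\eta)$ in state $l$ and, by (4), at most $4\eta R(4\eta)$ in state $h$. Whatever action enters the block, after $m$ head positions we have
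$$\Pr(a=0\mid l)\le(1-r_*)^m+\frac{R(4\eta)}{r_*}\le\frac1{16},\qquad \Pr(a=0\mid h)\le(1-r_*)^m+\frac{4\eta R(4\eta)}{r_*}\le\frac\eta4 .$$
Body positions that are not leaves use $y_*$. Each overturns with probability at most $R(2\tau)$. Along a path in the block, they add at most $MR(2\tau)\le\eta/4$ to each bound. This proves (b) for $\mathcal G_1$. Exchanging the roles of the two states and the two actions proves it for $\mathcal G_0$.

*Step 4: beliefs are correct.* The Bayesian belief of a cell is the average of the pairs that its members observe.

The cell $C_1$ has $N_1$ body leaves, $N_1$ clean leaves, and at most $\eta N_0/4\le\eta N_1/2$ head positions. By (a) and (b), its average $(\hat\alpha,\hat\beta)$ satisfies
$$\frac14<\frac{7/8}{2+\eta/2}\le\hat\alpha\le\frac{1+\eta/2+\eta/2}2<\frac34,\qquad \hat\beta\le\frac{3\eta/2}2<\eta .$$
So it lies in $Y_1$. In the same way, the average for $C_0$ lies in $Y_0$.

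The cell $C_*$ has at least $\delta N/2$ clean leaves and at most $\tau\delta N/8$ other members. Each coordinate of its average is at most $\tau/2+\tau/4$, so the average lies in $Y_*$.

The map from trial beliefs to Bayesian beliefs is thus a continuous map of $Y_1\times Y_0\times Y_*$ into itself. By Brouwer's theorem it has a fixed point, and this is an equilibrium.

*Step 5: mistakes.* In state $l$, a body leaf of $\mathcal G_1$ sees action 1 with probability at least $7/8$. Her belief lies in $Y_1$, so she keeps that action whenever $\lambda>4$. This event has probability at least $r_*$. Her error is therefore at least $\frac12\cdot\frac78r_*\ge r_*/4$. There are at least $\delta N/(4Q)$ such leaves, so $\bar e\ge r_*\delta/(16Q)$. $\square$

***Proof of Corollary 1.*** The sequence $J_n$ starts at 0 and rises by at most 1 at each step. So every position up to $J_N$ is observed, and $\Delta\le(N-J_N)/N$.

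Conversely, fix $n$ and take $N=n+(n-J_n)\le2n$. No position above $n$ is observed, so $\Delta\ge(n-J_n)/(2n)$. Now apply Proposition 5. $\square$

***Proof of Proposition 6.*** The equivalence follows from Proposition 4(i) and part (ii). Set
$$k=\min\{\varepsilon/2,\ \delta/800\},\qquad \zeta=k\delta/4000,\qquad \iota=(\delta/12000)^2 .$$
In this proof, code the states $l,h$ and the actions $0,1$ as $-1,+1$. An action with error pair $(\alpha,\beta)$ has accuracy $u=\mathbb E[a\omega]=1-\alpha-\beta$ and bias $b=\mathbb E[a]=\alpha-\beta$.

*Step 1: signals.* Call $\theta$ *exceptional* if $\big||\theta|-k\big|>\zeta$. Choose an even, continuous, positive density $p$ on $[-1,1]$ such that $\int|\theta|p=k$ and the exceptional set has mass at most $\zeta$. For example, mix a small multiple of the uniform density with two narrow bumps near $\pm k$.

Let $f_\omega(\theta)=(1+\omega\theta)p(\theta)$. This is a symmetric signal structure. In each state, $\mathbb E[\operatorname{sgn}\theta\mid\omega]=k\omega$ and exceptional signals have probability at most $\zeta$.

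*Step 2: majority play.* Suppose $\Delta\ge\delta$ and $I\le\iota$. Take the numbers $\xi_{nj}\in[-\frac12,\frac12]$ and the notation $\langle\cdot\rangle$, $\tilde b$, $\tilde v$ from Lemma 5. When $n$ observes $j$, send her the message $s\in\{-1,+1\}$ with probability $(1+s\xi_{nj})/2$.

Position 0 plays $\operatorname{sgn}\theta$. Suppose for now that every other agent plays the majority of the observed action $a$, the sign $x=\operatorname{sgn}\theta$ and the message $s$. This majority equals $(a+x+s-axs)/2$. Let $u_n,b_n$ be the resulting accuracies and biases, and put $v_n=u_n/k-1$. Then $b_0=v_0=0$ and
$$2b_n=\sum_jP(n,j)\big(b_j+\xi_{nj}(1-ku_j)\big),\qquad 2v_n=\sum_jP(n,j)\big(v_j-\xi_{nj}b_j\big).$$
By induction, $|v_n|\le1$, $|b_n-\tilde b_n|\le k$ and $|v_n-\tilde v_n|\le k$. For each $s$, Lemma 5 then gives
$$-s\big\langle(1+s\xi_{nj})b_j\big\rangle-\big|\big\langle(1+s\xi_{nj})v_j\big\rangle\big|\ \ge\ \frac\delta{48}-4(15\sqrt\iota+k)\ \ge\ \frac\delta{100}.$$

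Let $y_s^\circ$ be the Bayesian belief after message $s$ under majority play. Write its bias as $B_s$ and its accuracy as $k(1+V_s)$. Dividing the last display by $\langle1+s\xi_{nj}\rangle\in(0,2]$ gives
$$-sB_s-|V_s|\ge\delta/200. \tag{5}$$

Under majority play, an action is chosen whenever both $s$ and $x$ point to it. This has probability at least $1/16$ in each state, so $d(y_s^\circ)\ge1/16$. Let $Y_s$ be the set of pairs within $4\zeta$ of $y_s^\circ$ in each coordinate. It is a closed square inside $(0,1)^2$.

*Step 3: best responses.* Take an agent whose belief has accuracy $U$ and bias $B$, and who observes $a$. Her posterior on $\omega$ is proportional to $(1+\omega\theta)(1+aB+aU\omega)$. She therefore chooses the sign of
$$\theta(1+aB)+aU. \tag{6}$$

Evaluate (6) at the belief $y_s^\circ$.

- For $\theta=ka$ it equals $ak(2+aB_s+V_s)$, which has the sign of $a$.
- For $\theta=-ka$ it equals $k(aV_s-B_s)$, which has the sign of $s$.

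In both cases the sign follows from (5) and $|B_s|\le1$, and the absolute value is at least $k\delta/200$. Moving the belief within $Y_s$ and moving $\theta$ by at most $\zeta$ changes (6) by at most $18\zeta<k\delta/200$. So for every belief in $Y_s$, the best response is the majority action unless the signal is exceptional.

*Step 4: equilibrium.* Let agents follow (2) with any trial beliefs in $Y_{-1}\times Y_{+1}$. Couple this play with majority play by using the same state, signals, observed positions and messages.

The two actions at $n$ can differ only if the signal is exceptional, or if the observed actions differ and $\operatorname{sgn}\theta\ne s$. Given the state, the message, the observed position and earlier play, the last event has probability at most $(1+k)/2\le3/4$. In either state, the probability $p_n$ of a difference thus satisfies $p_0=0$ and
$$p_n\le\zeta+\tfrac34\max_{j<n}p_j .$$
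Hence $p_n\le4\zeta$ for all $n$.

Every error pair is therefore within $4\zeta$ of its value under majority play, and the Bayesian beliefs lie in $Y_{-1}\times Y_{+1}$. They depend continuously on the trial beliefs, so Brouwer's theorem gives an equilibrium. Since $u_n\le2k$, this equilibrium has
$$e_n\ge\tfrac12-k-4\zeta\ge\tfrac12-\varepsilon .$$
This proves (i).

For (ii), it remains to treat the case $I>\iota$. Choose $L$ with $4(3/4)^{L+1}\le\iota/2$. Then $\nu P^t(i)\ge\iota/8$ for some $i$ and some $t\le L$, and Lemma 4 applies. $\square$

***Proof of Corollary 2.*** Here $w_j=\sum_{n=j+1}^N1/n$. Hence
$$\Delta\to\int_0^1(1+\log x)^+dx=\exp(-1)>\tfrac13 .$$
The column sums of $P$ are at most $2+\log N$. So $\max_i\nu P^t(i)\le\min\{1,(2+\log N)^t/N\}$, and $I\to0$ by dominated convergence. Apply Proposition 6(i) with $\delta=1/3$. $\square$

## A2. Useful Lemmas

**Lemma 1.** *The map $(y,z)\mapsto T_yz$ is continuous on $[0,1)^2\times[0,1]^2$, and each $T_y$ maps $(0,1)^2$ into itself. If $y\in(0,1)^2$, then $d(T_yz)\ge r(d(y))$ for every $z$.*

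*Proof.* Continuity holds because $\lambda$ has no atoms. Under (2), either observed action is kept with positive probability in each state, which gives the second claim.

For the third claim, both cutoffs for $\lambda$ lie in $[d(y),1/d(y)]$. Whatever she observes, the agent chooses 0 when $\lambda<d(y)$ and chooses 1 when $1/\lambda<d(y)$. $\square$

**Lemma 2.** *Let $G(y,z)=e(z)-e(T_yz)$. Then $G$ is affine in $z$, and $G(y,z)\le g(z)$ with equality when $y=z$. Moreover $\psi(x)>0$ for $x\in(0,1]$.*

*Proof.* Let $E_a$ be the set of signals on which rule (2) with belief $y$ overturns action $a$. For $z=(\alpha,\beta)$,
$$2G(y,z)=\int_{E_1}\big(\alpha f_l-(1-\beta)f_h\big)d\theta+\int_{E_0}\big(\beta f_h-(1-\alpha)f_l\big)d\theta .$$
When $y=z$, the sets $E_1$ and $E_0$ are exactly where the integrands are positive. This proves the claims about $G$.

If $\alpha>0$, the first integrand is positive near $\theta=-1$. If $\beta>0$, the second is positive near $\theta=1$. So the continuous function $g$ is positive on the compact set $\{z:e(z)\ge x\}$. $\square$

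The next lemma is the averaging argument of [10], extended to $\kappa<1$.

**Lemma 3.** *Every equilibrium satisfies $\psi(\bar e)\le g(\bar z)\le e(\bar z)-\bar e\le\Delta$.*

*Proof.* By (3),
$$e(\bar z)-\bar e=\sum_sq_sG(y_s,\hat z_s).$$
We claim that $G(y_s,\hat z_s)\ge G(\bar z,\hat z_s)$. This is trivial if $\kappa=0$. Otherwise consider the affine function $G(y_s,\cdot)-G(\bar z,\cdot)$. By Lemma 2 it is nonpositive at $\bar z$ and nonnegative at $y_s=\kappa\hat z_s+(1-\kappa)\bar z$. It is therefore nonnegative at $\hat z_s$.

Summing over $s$ gives $e(\bar z)-\bar e\ge G(\bar z,\bar z)=g(\bar z)$. In particular $e(\bar z)\ge\bar e$, so $g(\bar z)\ge\psi(\bar e)$.

Finally, $e(\bar z)-\bar e=\sum_j(\nu P(j)-\nu(j))e_j\le\Delta$, because $0\le e_j\le1$. $\square$

**Lemma 4.** *For each $F$, $L$ and $\rho>0$ there is $c>0$ with the following property. Suppose $\nu P^t(i)\ge\rho$ for some $i$ and some $0\le t\le L$. Tell each agent her position, except that positions 1 and $i$ form one cell if $i\ge2$. Then every equilibrium of Bayesian agents has $\bar e\ge c$.*

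*Proof.* Let $\phi(x)=\int_0^{x/2}r$ on $[0,1]$. This function is convex and strictly increasing, and $\phi(x)\le\min\{x,r(x/2)\}$. Write $x_n=d(z_n)$.

The belief at position $n\ge1$ puts weight at least $\frac12$ on $\sum_jP(n,j)z_j$. Concavity of $d$ and Lemma 1 give $x_n\ge\phi((Px)_n)$. This also holds for $n=0$.

If $i\ge1$, the belief at $i$ puts weight at least $\frac12$ on $z_0$, since position 1 observes position 0. So $x_i\ge\phi(x_0)$, and this too holds for $i=0$.

By Jensen's inequality, $\nu P^jx\ge\phi(\nu P^{j+1}x)$ for every $j\ge0$. Writing $\phi^t$ for the $t$-fold iterate,
$$\bar e\ge\nu x\ge\phi^t(\nu P^tx)\ge\phi^L\big(\rho\,\phi(x_0)\big)>0. \qquad\square$$

**Lemma 5.** *Write $\langle X_{nj}\rangle=\sum_{n,j}\nu(n)P(n,j)X_{nj}$. Given numbers $\xi_{nj}$, define $\tilde b_0=\tilde v_0=0$ and, for $n\ge1$,*
$$2\tilde b_n=\sum_jP(n,j)(\tilde b_j+\xi_{nj}),\qquad 2\tilde v_n=\sum_jP(n,j)(\tilde v_j-\xi_{nj}\tilde b_j).$$
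*For every rule there are $\xi_{nj}\in[-\frac12,\frac12]$ such that each of*
$$\langle\tilde b_j\rangle,\qquad\langle\xi_{nj}\tilde v_j\rangle,\qquad\langle\xi_{nj}\tilde b_j\rangle+\frac\Delta{48},\qquad\langle\tilde v_j\rangle \tag{7}$$
*has absolute value at most $15\sqrt I$.*

*Proof.* Let $A=\{j\ge1:w_j<1\}$. On $\{0,\dots,N\}$ define
$$\varphi=\mathbf 1_A-\nu P(A),\qquad c=(2\varphi-P\varphi)/3 .$$
Then $|\varphi|\le1$ and $|c|\le1$. Also $\nu P\varphi=0$ and $\nu\varphi=\Delta$, so $\nu c=2\Delta/3$.

Let $\chi_1,\dots,\chi_N$ be independent fair signs, put $\chi_0=0$, and set
$$\xi_{nj}=(\chi_n-c_n\chi_j)/4 .$$
By induction, $|\tilde b_n|\le1$ and $|\tilde v_n|\le1$. We show that some realization of the signs works.

*Means.* Each $\tilde b_n$ with $n\ge1$ is a linear form in $\chi_1,\dots,\chi_n$, with coefficient $1/8$ on $\chi_n$. Each $\tilde v_n$ is a quadratic form. The first two quantities in (7) are thus odd functions of the signs, and they have mean zero.

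We have $\mathbb E[\xi_{nj}\tilde b_j]=-c_n/32$ for $1\le j<n$, and this expectation is zero for $j=0$. So the mean of the third quantity has absolute value at most $\nu P(0)/32\le I$.

For the fourth, let $x_n=\mathbb E\tilde v_n-\varphi_n/96$. Then $|x_0|\le1$ and, for $n\ge1$,
$$2x_n=(Px)_n-c_nP(n,0)/32 .$$
Induction gives $|x_n|\le\sum_{t\ge1}2^{-t}P^t(n,0)$. Since $\nu P\varphi=0$,
$$\big|\mathbb E\langle\tilde v_j\rangle\big|=|\nu Px|\le\sum_{t\ge1}2^{-t}\nu P^{t+1}(0)\le I .$$

*Variances.* Flip the sign $\chi_i$. This changes $\xi_{nj}$ by at most $\mathbf 1_{n=i}+\mathbf 1_{j=i}$. Let $\partial b$ and $\partial v$ be the vectors of absolute changes in $\tilde b$ and $\tilde v$, and put $H=\mathbf 1_i+P\mathbf 1_i$. Then, coordinatewise,
$$2\,\partial b\le P\partial b+H,\qquad 2\,\partial v\le P\partial v+P\partial b+H .$$
So $X=2\,\partial b+\partial v$ satisfies $X\le\frac34PX+\frac32H$. Iterating gives
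$$X\le\frac72\sum_{t\ge0}(3/4)^tP^t\mathbf 1_i .$$
Each quantity in (7) therefore changes by at most $\nu PX+\nu H\le\frac{14}3I_i+\frac43I_i=6I_i$.

We use the bounded-differences form of the Efron-Stein inequality [6, Chapter 3]. It states that if a function of independent variables changes by at most $t_i$ when the $i$th variable changes, then its variance is at most $\frac14\sum t_i^2$. Each quantity in (7) thus has variance at most $9\sum_iI_i^2\le36I$.

Since $I\le4$, the expected sum of the squares of the four quantities is at most $144I+2I^2\le152I$. Some realization of the signs has a sum of squares no larger than this, and it satisfies all four bounds. $\square$
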